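# Feedback Rounding for Muon: Exactly Orthogonal Updates with Prescribed Row and Column Norms on Large Tall Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

On a tall matrix, rescaling the rows of Muon's update destroys the orthogonality of its columns, while rescaling the columns leaves the row norms uncontrolled. We show that large layers can have orthogonality and both kinds of adaptivity at a small price. Prescribe squared row norms $c_i$ and squared column norms $\sigma_j$ with equal totals, and suppose that all ratios $c_i/\sigma_j$ lie in a fixed interval $[\tau,\rho]\subset(0,1)$. For every $m\times n$ gradient, we construct an update with exactly orthogonal columns and exactly these norms. As $n\to\infty$, its first-order descent is at least
$$\frac{2\sqrt{1-\rho}}{2-\rho}-o(1)$$
times the optimum of the convex problem in which the Gram matrix and the row norms are only bounded from above. For orthonormal columns and equal rows, the worst-case loss is asymptotic to $\frac18(n/m)^2$ when $n\to\infty$ and then $n/m\to0$. At $m=4n$ and large $n$, it lies between $0.25\%$ and $1.03\%$. In contrast, enforcing both constraints by row scaling and orthogonalization can lose almost all descent. The construction uses semidefinite programming and a random lossless feedback loop. It gives a convergence guarantee for smooth objectives with bounded-variance noise.

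## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix with the polar factor of its momentum, which is the steepest descent direction for the spectral norm (Bernstein & Newhouse, 2024). On a tall matrix the rows of this factor can have very different lengths, so different neurons move at different speeds. NorMuon (Li et al., 2025) corrects this by rescaling rows after orthogonalization. Zhang & Yu (2026) point out that this correction breaks column orthogonality. Their DGA-Muon therefore rescales only the columns of a tall matrix, with factors computed from raw gradients and clipped to a bounded range.

This leaves open whether orthogonality really forces a choice of axis. Aurora (Dewulf et al., 2026) asks for orthonormal columns and equal row norms together. It approaches this nonconvex problem by iterated normalization or by Riemannian optimization, and reports gains in pretraining. To our knowledge, no dimension-free guarantee is known for the descent available under both constraints, measured against their convex relaxation.

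The closest mathematical work comes from frame theory. Horn (1954) determines when a matrix with given Gram matrix and row norms exists, and Tropp et al. (2005) search for such matrices by alternating projections. The Paulsen problem asks how far one must move a matrix that satisfies both constraints up to relative error $\varepsilon$. The squared Frobenius distance is $O(\varepsilon n^{13/2})$ by Kwok et al. (2018) and $O(\varepsilon n^2)$ by Hamilton & Moitra (2019), and it is at most $3\varepsilon n$ over the complex field (arXiv:2612.11269). These results are perturbative. The best update under upper bounds alone may have vanishing rows and vanishing singular values.

In this work we treat arbitrary gradients. Our main result, Theorem 1, concerns large matrices whose prescribed ratios $c_i/\sigma_j$ lie in a fixed interval $[\tau,\rho]\subset(0,1)$. Every matrix obeying the upper bounds, once multiplied by $2\sqrt{1-\rho}/(2-\rho)-o(1)$, is an average of matrices that meet all the constraints with equality. The nonconvex problem is thus steepest descent for an explicit norm, up to this factor. Proposition 2 shows that the leading term $\rho^2/8$ of the loss is optimal and that the assumption of large $n$ cannot be dropped. Proposition 1 shows that exactly balanced row scalings of the gradient guarantee no positive fraction.

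The proof fills the unused row energy with noise that passes through a lossless feedback loop, which makes the columns exactly orthogonal. The feedback formula is classical (Redheffer, 1962). The main step is to show that the noise can always be directed to the rows that need it, and we derive this from an inequality of Powers & Størmer (1970). We also use the rank bound of Pataki (1998) and plane rotations in the manner of Bendel & Mickey (1978).

Our results are theoretical. The construction costs far more than Newton–Schulz iteration, and we do not estimate the width at which the asymptotic bound takes effect.

## 2 Preliminaries: Orthogonal Updates with Prescribed Norms

**Notation.** The rows of $X\in\mathbb R^{m\times n}$ are $x_1^\top,\dots,x_m^\top$. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $H=H_+-H_-$ for the decomposition of a symmetric matrix into its positive and negative parts. The operator $\operatorname{diag}$ extracts a diagonal, and $\operatorname{Diag}$ builds a diagonal matrix. The *energy* of a vector is its squared norm.

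**Profiles.** A *profile* consists of positive row energies $c\in\mathbb R^m$ and positive column energies $\sigma\in\mathbb R^n$ with $\sum_ic_i=\sum_j\sigma_j$. With $\Sigma=\operatorname{Diag}(\sigma)$, define
$$\mathcal F=\{Q:Q^\top Q=\Sigma,\ \operatorname{diag}(QQ^\top)=c\},\qquad \mathcal K=\{X:X^\top X\preceq\Sigma,\ \operatorname{diag}(XX^\top)\le c\}.$$
DGA-Muon prescribes $\sigma$, and row normalization prescribes $c$. Aurora uses the *uniform profile* $\sigma_j=1$, $c_i=n/m$.

**The benchmark.** The set $\mathcal K\supseteq\mathcal F$ is the unit ball of a norm. This norm and its dual are
$$\|X\|_{\mathcal K}=\max\Big\{\|X\Sigma^{-1/2}\|_2,\ \max_i\|x_i\|/\sqrt{c_i}\Big\},\qquad \Phi(G)=\max_{X\in\mathcal K}\langle G,X\rangle .$$
Thus $\Phi(G)$ is the largest first-order descent of any update within the given budgets. Note that $\|DX\|_{\mathcal K}\le\|D\|_2\|X\|_{\mathcal K}$ for diagonal $D$. We study
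$$\Gamma=\inf_{G\ne0}\ \frac{\max_{Q\in\mathcal F}\langle G,Q\rangle}{\Phi(G)} .$$
By comparison of support functions, $\Gamma$ is the largest number with $\Gamma\mathcal K\subseteq\operatorname{conv}\mathcal F$. For the uniform profile we write $\Gamma(m,n)$. For $\rho\in(0,1)$, put
$$\gamma=\gamma(\rho)=\frac{2\sqrt{1-\rho}}{2-\rho},\qquad \kappa=\gamma^{-2}-1=\frac{\rho^2}{4(1-\rho)} .$$

**Standard facts.** We use the following results.

- **(F1)** Let $R\succeq0$ have rank at most $r$, and let $c_1,\dots,c_k>0$ satisfy $\sum_i c_i=\operatorname{tr}R\ge r\max_ic_i$. Then some $Q$ with $k$ rows has $Q^\top Q=R$ and $\operatorname{diag}(QQ^\top)=c$. This follows from Horn (1954), because the eigenvalues of $R$ majorize $c$.
- **(F2)** If $P_1,P_2\succeq0$, then $\|P_1-P_2\|_*\ge\|P_1^{1/2}-P_2^{1/2}\|_F^2$ (Powers & Størmer, 1970). Equivalently, $\operatorname{tr}(P_1-P_2)_+\ge\operatorname{tr}P_1-\operatorname{tr}(P_1^{1/2}P_2^{1/2})$.
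- **(F3)** Let $\Omega$ be Haar distributed on $SO(N)$, $N\ge3$, and let $\varphi$ be $\lambda$-Lipschitz in the Frobenius norm. Then $\Pr(|\varphi-\mathbb E\varphi|\ge t)\le2e^{-a_0Nt^2/\lambda^2}$ for an absolute constant $a_0>0$ (Meckes, 2019, Chapter 5).

## 3 On the Limitations of Scaling and the Price of Orthogonality

In this section the profile is uniform and $\rho=n/m$.

### 3.1 Diagonal Scaling

Any sequence of row scalings and orthogonalizations maps a full-rank tall matrix $G$ to $DGA$, where $D$ is positive diagonal and $A$ is invertible. We call such a matrix a *scaling* of $G$.

**Proposition 1 (Balanced Scalings Can Lose Almost All Descent).** *Let $n$ be even, let $m$ be a multiple of $2n$, and let $\varepsilon>0$. There is a full-rank $G$ that has a scaling in $\mathcal F$, and every such scaling $Q$ satisfies $\langle G,Q\rangle\le\varepsilon\Phi(G)$.*

*Proof.* Suppose that $Q_0$ and $Q_1=e^{\Lambda}Q_0A$ both lie in $\mathcal F$, with $\Lambda$ diagonal. Let $P_t$ be the orthogonal projection onto the column space of $e^{t\Lambda}Q_0$. Then
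$$\dot P_t=(I-P_t)\Lambda P_t+P_t\Lambda(I-P_t),\qquad \tfrac{d}{dt}\operatorname{tr}(\Lambda P_t)=2\|(I-P_t)\Lambda P_t\|_F^2 .$$
Since $P_0$ and $P_1$ have the same diagonal, the last expression vanishes on $[0,1]$. Hence $P_1=P_0$, and $Q_1=Q_0V$ for an orthogonal $V$.

For $m=4$ and $n=2$, take
$$Q_0=\frac1{\sqrt2}\begin{pmatrix}\cos\theta&\sin\theta\\ \cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\\ -\sin\theta&\cos\theta\end{pmatrix}\in\mathcal F,\qquad G=\sqrt2\operatorname{Diag}(1,1,\theta^2,\theta^2)\,Q_0\operatorname{Diag}\Big(\theta,\frac1{\sin\theta}\Big).$$
As $\theta\downarrow0$, the first two rows of $G$ tend to $(0,1)$ and $(0,-1)$, and the others tend to zero. So $\Phi(G)$ has a positive limit, whereas $\langle G,Q_0V\rangle\le\|Q_0^\top G\|_*\to0$.

For the other shapes, repeat each row $m/(2n)$ times, renormalize $Q_0$, and take the direct sum of $n/2$ copies. ∎

### 3.2 An Unavoidable Loss

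**Proposition 2 (Upper Bounds on $\Gamma$).** *In (a) and (b), fix a rational $\rho$ and let $n\to\infty$ with $m=n/\rho$.*

*(a) If $\rho\le1/2$, then $\limsup\Gamma(m,n)\le 2(1-\rho)^{1/4}/(1+\sqrt{1-\rho})$.*

*(b) For small $\rho$, $\limsup\Gamma(m,n)\le1-\big(1-O(\rho^{1/20})\big)\rho^2/8$.*

*(c) If $n=2$ and $m\ge3$ is odd, then $\Gamma(m,2)\le1-\rho/96$.*

*Proof.* (a) For $k\le n$, use (F1) to choose an $(m-k)\times n$ matrix with orthonormal columns and equal row norms. Append $k$ zero rows to obtain $G$. Since $\sqrt{1-k/m}\,G\in\mathcal K$, we have $\Phi(G)\ge n\sqrt{1-k/m}$.

The last $k$ rows of any $Q\in\mathcal F$ have a Gram matrix of rank at most $k$ and trace $k\rho$. By concavity of the square root, the other rows form a block of nuclear norm at most $n-k+k\sqrt{1-\rho}$. This bounds $\langle G,Q\rangle$. Letting $k/n\to1/(1+\sqrt{1-\rho})$ proves (a).

Parts (b) and (c) use the following identity. Let $X\in\mathcal K$, let $D\succeq0$ be diagonal and supported on rows with $\|x_i\|^2=\rho$, and let $S\succeq0$ satisfy $\operatorname{tr}(SX^\top X)=\operatorname{tr}S$. Put $G=DX+XS$. For $Q\in\mathcal F$ and $E=Q-X$, expanding the squares gives
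$$2\langle G,X-Q\rangle=\operatorname{tr}(E^\top DE)+\operatorname{tr}(ESE^\top).\tag{1}$$

(b) Put $u=\rho^{1/5}$. Split the columns into two groups and the rows into three groups, of sizes
$$n_2=\lfloor u^3n/2\rfloor,\quad n_1=n-n_2,\qquad m_1=\lfloor n_1(1/\rho-1/2)\rfloor,\quad m_3=n_1,\quad m_2=m-m_1-m_3 .$$
Let $a=1-\rho m_1/n_1$ and $b=1-\rho m_2/n_2$. Then $a\to\rho/2$ and $n_2b=n_1(\rho-a)$, so $0<b\le u^2$ for large $n$. Choose $O_p\in\mathbb R^{m_p\times n_p}$, $p=1,2$, with orthonormal columns and equal row norms, and set
$$X=\begin{pmatrix}\sqrt{1-a}\,O_1&0\\0&\sqrt{1-b}\,O_2\\ \sqrt a\,I&0\end{pmatrix},\qquad D=I\oplus u^{-2}I\oplus0,\qquad S=uI\oplus0 .$$
These satisfy the hypotheses of (1), and $\langle G,X\rangle\le(1+2u)n$.

Fix $Q\in\mathcal F$, let $\lambda^2$ be the value of (1), and index blocks by their row and column groups. Blocks of $E$ in the first row group have Frobenius norm at most $\lambda$, and those in the second at most $u\lambda$. Also $\|E_{31}\|_F\le\lambda/\sqrt u$. It suffices to prove
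$$\lambda\ge\big(1-O(u^{1/4})\big)\rho\sqrt n/2,\tag{2}$$
so we may assume $\lambda\le\rho\sqrt n$. Then $\|E_{31}\|_F\le u^2\sqrt{\rho n}$. For large $n$, the row constraints in the third group give
$$\|Q_{32}\|_F^2=\rho n_1-\|\sqrt a\,I+E_{31}\|_F^2\ge\big(1-O(u^2)\big)\rho n/2 .$$
Orthogonality of the two column groups reads
$$Q_{11}^\top E_{12}+E_{21}^\top Q_{22}+\sqrt a\,Q_{32}+E_{31}^\top Q_{32}=0 .$$
Therefore $\sqrt a\|Q_{32}\|_F\le(1+u)\lambda+\|E_{31}^\top Q_{32}\|_F$.

To bound the last term, note that $Q_{32}^\top Q_{32}\preceq I-Q_{22}^\top Q_{22}=bI+\Xi$, where $\|\Xi\|_F\le2\|E_{22}\|_F\le2u\lambda$. Monotonicity of eigenvalues gives $\|(Q_{32}Q_{32}^\top-bI)_+\|_F\le2u\lambda$. Since $\|E_{31}\|_2\le2$,
$$\|E_{31}^\top Q_{32}\|_F^2\le b\|E_{31}\|_F^2+2u\lambda\|E_{31}E_{31}^\top\|_F\le(u+4\sqrt u)\lambda^2 .$$
Together these estimates prove (2).

(c) Let $v=(1,1)^\top/\sqrt2$. Let $X$ have $(m-1)/2$ rows $\sqrt\rho\,(1,0)$, the same number of rows $\sqrt\rho\,(0,1)$, and last row $\sqrt{\rho/2}\,v^\top$. Take $D=I_{m-1}\oplus0$ and $S=vv^\top$. Then (1) applies and $\langle G,X\rangle\le3$.

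Write $q_m=\sqrt\rho(\cos\theta,\sin\theta)^\top$. Equality of the two column norms of $Q$ forces $\sum_{i<m}\|q_i-x_i\|^2\ge\rho|\cos2\theta|/2$. Also $\langle q_m,v\rangle^2=\rho(1+\sin2\theta)/2$, so $|\langle q_m-x_m,v\rangle|\ge\sqrt\rho\,|\sin2\theta|/4$. Hence (1) is at least $\rho/16$. ∎

**Summary.** Some loss is unavoidable. A guarantee of order $\rho^2$ requires an assumption on $n$, and it requires updates that are not scalings of the gradient.

## 4 Feedback Rounding

We now describe how to round $X\in\mathcal K$ to a random $Q\in\mathcal F$. Multiplying all energies by a common factor, we normalize $\min_j\sigma_j=1$, and we assume $\max_ic_i\le\rho<1$. For a set $\mathcal R$ of rows, write $c(\mathcal R)=\sum_{i\in\mathcal R}c_i$.

To *sample rows of mass $\ell$*, arrange arcs of lengths $c_1,\dots,c_m$ around a circle and select those that meet a uniformly placed arc of length $\ell$. The selected set satisfies
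$$\ell\le c(\mathcal R)\le\ell+2\rho,\qquad \Pr(i\in\mathcal R)\le(\ell+\rho)/\operatorname{tr}\Sigma .\tag{3}$$

> **Algorithm 1: Feedback Rounding**
>
> **Input:** $X\in\mathcal K$ and a small $\delta>0$. Put $r=\lceil\delta n\rceil$ and $h=(1+\rho)/2$.
>
> 1. Reserve a uniformly random set $\mathcal C$ of $r$ columns. Independently sample rows $\mathcal R$ of mass $hr$. Let $X'\in\mathbb R^{m'\times n'}$ and $\Sigma'$ be the parts of $X$ and $\Sigma$ on the remaining indices.
> 2. Set $Y=\gamma X'\Sigma'^{-1/2}$, $Z=(I-YY^\top)^{1/2}$ and $\Delta_i=c_i-\gamma^2\|x_i'\|^2$.
> 3. Find $0\preceq\Pi\preceq I$ with at least $n'$ unit eigenvalues and $\rho\operatorname{diag}(Z\Pi Z)=\Delta$.
> 4. Set $K=Z\big((1-\delta^2)\Pi+\delta^2I\big)Z$ and $B=K^{1/2}$. Append $m'$ rows $(C\ \ A)$ to $(Y\ \ B)$ so that the columns become orthonormal.
> 5. Draw a Haar matrix $\Omega\in SO(m')$ and set $U=Y+B(\Omega-A)^{-1}C$. Let $\widehat X$ be $U\Sigma'^{1/2}$, padded with zeros on $\mathcal R$ and $\mathcal C$. Redraw $\Omega$ until $\widehat X\in\mathcal K$.
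> 6. Apply Lemma 2 to $\widehat X$ and output the resulting $Q\in\mathcal F$.

### 4.1 Design Principles: Noise Allocation and Lossless Feedback

After shrinking by $\gamma$, row $i$ lacks energy $\Delta_i$. We supply it as noise with nearly zero mean, so the expected descent is almost unchanged. The matrix $K$ decides which rows receive this noise. The feedback term in Step 5 determines its total size so that the columns of $U$ are exactly orthonormal. The reserved rows and columns absorb the small errors left in the row energies.

### 4.2 Formal Justification of Exact Orthogonality

**Lemma 1 (Lossless Feedback).** *If Step 3 succeeds, then the completion in Step 4 exists, $\|A\|_2^2\le1-\delta^2(1-\gamma^2)$, and $U^\top U=I$ for every orthogonal $\Omega$.*

*Proof.* Since $\|Y\|_2\le\gamma<1$, the matrix $Z$ is invertible. We have
$$YY^\top+BB^\top=I-(1-\delta^2)Z(I-\Pi)Z .$$
So $(Y\ B)$ is a contraction with at least $n'$ unit singular values. Hence $I-(Y\ B)^\top(Y\ B)$ is positive semidefinite of rank at most $m'$, and it factors as $(C\ A)^\top(C\ A)$ with $m'$ rows. The bound on $A$ follows from $A^\top A=I-K$ and $K\succeq\delta^2Z^2\succeq\delta^2(1-\gamma^2)I$.

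Given $v$, let $w=(\Omega-A)^{-1}Cv$. Then $Cv+Aw=\Omega w$ and $Yv+Bw=Uv$. The completed matrix has orthonormal columns, so $\|v\|^2+\|w\|^2=\|Uv\|^2+\|\Omega w\|^2$. Thus $\|Uv\|=\|v\|$. ∎

### 4.3 Additional Design Considerations

The last step makes the row energies exact.

**Lemma 2 (Absorption).** *Let $X\in\mathcal K$ vanish on the rows in $\mathcal R$, and let $\Sigma-X^\top X$ have rank at most $r$. Suppose that $c(\mathcal R)\ge hr$ with $h>\max_ic_i$. Then there is a random $Q\in\mathcal F$ with $\mathbb EQ=\operatorname{Diag}(\alpha)X$, where*
$$\Big(1+\frac{c_i-\|x_i\|^2}{h-c_i}\Big)^{-1/2}\le\alpha_i\le1 .$$

*Proof.* Process the rows outside $\mathcal R$ one at a time. We maintain that the current matrix lies in $\mathcal K$ and that its residual $R=\Sigma-X^\top X$ has rank at most $r$. Since $\operatorname{tr}R\ge c(\mathcal R)$, there is a top eigenvector $z$ of $R$ with $\|z\|^2=\|R\|_2\ge h$.

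Skip row $i$ if $\|x_i\|^2=c_i$. Otherwise replace the pair $(x_i,z)$ by
$$q_i=\frac{x_i+tz}{\sqrt{1+t^2}},\qquad z'=\frac{z-tx_i}{\sqrt{1+t^2}} .$$
The new residual $R-zz^\top+z'z'^\top$ is positive semidefinite of rank at most $r$. The condition $\|q_i\|^2=c_i$ is the quadratic equation
$$(\|z\|^2-c_i)t^2+2\langle x_i,z\rangle t-(c_i-\|x_i\|^2)=0,$$
whose roots satisfy $t_-<0<t_+$.

Let $\pi$ be the mean-zero distribution on these roots. Then $\mathbb E_\pi t^2=-t_+t_-\le(c_i-\|x_i\|^2)/(h-c_i)$. Choose $t$ with probability proportional to $\pi(t)\sqrt{1+t^2}$. The conditional mean of $q_i$ is then $x_i/\mathbb E_\pi\sqrt{1+t^2}$, and Jensen's inequality gives the bound on $\alpha_i$.

At the end, $\operatorname{tr}R=c(\mathcal R)$. Fill the rows in $\mathcal R$ by (F1) and multiply them by a common uniformly random sign. ∎

**Remark: A Bound for Every Size.** Absorption alone gives a weaker estimate that needs neither large $n$ nor a lower bound on $c_i/\sigma_j$:
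$$\Gamma\ge(1-\sqrt\rho-\rho/n)\sqrt{1-\sqrt\rho}.$$
Indeed, let $X$ attain $\Phi(G)$. Changing the sign of a row preserves $\mathcal K$, so $\langle g_i,x_i\rangle\ge0$ for all $i$. Sample rows of mass $n\sqrt\rho$, set them to zero, and apply Lemma 2 with $r=n$ and $h=\sqrt\rho$. By (3), each row survives with probability at least $1-\sqrt\rho-\rho/n$, and a surviving row has $\alpha_i^2\ge1-c_i/h\ge1-\sqrt\rho$.

## 5 Theoretical Analysis

We first show that Step 3 is feasible. This is the step that determines the constant $\gamma$.

**Lemma 3 (Noise Allocation).** *Let $Y\in\mathbb R^{m\times n}$ satisfy $\|Y\|_2\le1$, and put $Z=(I-YY^\top)^{1/2}$ and $\ell_i=\|y_i\|^2$. Suppose that $s\ge0$ and*
$$\kappa\ell_i\le\Delta_i\le\rho-\ell_i\quad\text{for all }i,\qquad \sum_i(\Delta_i+\ell_i)\ge n+s .$$
*Then some $0\preceq\Pi\preceq I$ satisfies $\rho\operatorname{diag}(Z\Pi Z)=\Delta$ and $\operatorname{tr}\Pi\ge n+s/\rho$. If $s\ge\sqrt{2m+2}$, it can be chosen with at least $n$ unit eigenvalues.*

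*Proof.* The set of pairs $(\rho\operatorname{diag}(Z\Pi Z),t)$ with $0\preceq\Pi\preceq I$ and $t\le\rho\operatorname{tr}\Pi$ is closed and convex. By separation, it contains $(\Delta,\rho n+s)$ provided that
$$-\rho\operatorname{tr}\big(Z\operatorname{Diag}(d)Z-\mu I\big)_-\le\langle d,\Delta\rangle-\mu(\rho n+s)\tag{4}$$
for all $d\in\mathbb R^m$ and $\mu\ge0$. To prove (4), put $w_i=d_i-\mu$ and
$$H=\operatorname{Diag}(w)\oplus(-\mu I_n),\qquad V_1=\begin{pmatrix}Y\\(I-Y^\top Y)^{1/2}\end{pmatrix},\qquad V_2=\begin{pmatrix}Z\\-Y^\top\end{pmatrix}.$$
The square matrix $(V_1\ V_2)$ is orthogonal, and $V_2^\top HV_2=Z\operatorname{Diag}(d)Z-\mu I$. Define
$$a=\operatorname{tr}(V_1^\top H_-V_1)=\sum_iw_i^-\ell_i+\mu\Big(n-\sum_i\ell_i\Big),\qquad b=\operatorname{tr}(V_1^\top H_+V_1)=\sum_iw_i^+\ell_i .$$
Let $P_\pm=V_2^\top H_\pm V_2$. Since $H_-^{1/2}H_+^{1/2}=0$ and $V_2V_2^\top=I-V_1V_1^\top$,
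$$\|P_-^{1/2}P_+^{1/2}\|_*=\|H_-^{1/2}V_2V_2^\top H_+^{1/2}\|_*=\|H_-^{1/2}V_1V_1^\top H_+^{1/2}\|_*\le\sqrt{ab}.$$
Now (F2) and $\operatorname{tr}P_-=\operatorname{tr}H_--a$ give
$$\operatorname{tr}(V_2^\top HV_2)_-\ge\operatorname{tr}H_--a-\sqrt{ab}.$$
By the definition of $\kappa$, we have $\rho\sqrt{ab}\le(1-\rho)a+\kappa b$. The left side of (4) is therefore at most
$$\begin{aligned}a+\kappa b-\rho\operatorname{tr}H_-&=\sum_iw_i^+\kappa\ell_i-\sum_iw_i^-(\rho-\ell_i)+\mu\Big(n-\sum_i\ell_i\Big)-\mu\rho n\\&\le\sum_iw_i\Delta_i+\mu\Big(\sum_i\Delta_i-s\Big)-\mu\rho n .\end{aligned}$$
The last expression equals the right side of (4).

For the final claim, fix the trace of a solution and take an extreme point of the set of solutions with that trace. Suppose it has $k$ eigenvalues in $(0,1)$. Symmetric perturbations on the corresponding eigenspace form a space of dimension $k(k+1)/2$, and there are $m+1$ linear constraints. Extremality forces $k\le\sqrt{2m+2}$. The number of unit eigenvalues is then at least $\operatorname{tr}\Pi-k\ge n$. ∎

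Next we show that the feedback noise is nearly centered and has nearly the same size in every direction.

**Lemma 4 (Isotropy of the Feedback).** *Let $A\in\mathbb R^{N\times N}$ with $N\ge3$ and $\|A\|_2<1$. Put $\lambda=1/(1-\|A\|_2)$ and $F=(\Omega-A)^{-1}$, where $\Omega$ is Haar on $SO(N)$. Then $F$ is $\lambda^2$-Lipschitz in $\Omega$. For all unit vectors $u,u'$ and every matrix $C$ with $\|C\|_2\le1$,*
$$\|\mathbb EF\|_2=O(\lambda^3/\sqrt N),\qquad \big|\mathbb E\|u^\top FC\|-\mathbb E\|u'^\top FC\|\big|=O(\lambda^4/\sqrt N),$$
*with absolute implied constants.*

*Proof.* We have $\|F\|_2\le\lambda$, so the resolvent identity gives the Lipschitz bound. Fix unit vectors $u,v$ and let $\varphi=u^\top Fv$. By (F3), $\mathbb E|\varphi-\mathbb E\varphi|=O(\lambda^2/\sqrt N)$.

Let $\Psi=\Omega F=(I-A\Omega^\top)^{-1}$. Its eigenvalues have the form $1/(1-z)$ with $|z|<1$, so their real parts exceed $1/2$. Thus $N/2\le\operatorname{tr}\Psi\le N\lambda$.

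For $S=\mathbf e_j\mathbf e_k^\top-\mathbf e_k\mathbf e_j^\top$, the flow $\Omega\mapsto e^{tS}\Omega$ preserves Haar measure, and along it $\dot\Psi=(I-\Psi)S\Psi$. Differentiate $\mathbb E[(\Omega u)_j(\Psi v)_k]$ along this flow and sum over $j,k$. Using $\langle\Omega u,\Psi v\rangle=\varphi$, we obtain
$$0=\mathbb E\Big[(N-1)\varphi+\langle\Psi v,(I-\Psi)\Omega u\rangle-(N-\operatorname{tr}\Psi)\varphi\Big].$$
This simplifies to $\mathbb E[\varphi\operatorname{tr}\Psi]=\mathbb E\langle\Psi v,\Psi\Omega u\rangle$. Consequently
$$\tfrac N2|\mathbb E\varphi|\le\lambda^2+N\lambda\,\mathbb E|\varphi-\mathbb E\varphi| .$$
This proves the first estimate, and also that $\mathbb E|u^\top Fv|=O(\lambda^3/\sqrt N)$.

For the second estimate, let $V\in SO(N)$ be a plane rotation with $Vu=u'$, and let $v_1,v_2$ be an orthonormal basis of its plane. Replacing $\Omega$ by $\Omega V^\top$ shows that $u'^\top F$ has the same law as $u^\top(\Omega-AV)^{-1}$. Moreover,
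$$u^\top(\Omega-AV)^{-1}-u^\top F=u^\top FA(V-I)(\Omega-AV)^{-1}.$$
The norm of this vector is at most $2\lambda(|u^\top FAv_1|+|u^\top FAv_2|)$, whose expectation is $O(\lambda^4/\sqrt N)$. ∎

We can now prove the main result.

**Theorem 1 (Descent under Exact Orthogonality).** *Fix $0<\tau\le\rho<1$ and $\varepsilon>0$. There are $\delta>0$ and $n_0$, depending only on $\tau,\rho,\varepsilon$, with the following property. Suppose that $n\ge n_0$ and that the profile satisfies $\tau\le c_i/\sigma_j\le\rho$ for all $i,j$. Then, for every $X\in\mathcal K$, Algorithm 1 almost surely returns $Q\in\mathcal F$, and*
$$\|\mathbb EQ-\gamma(\rho)X\|_{\mathcal K}\le\varepsilon .$$
*In particular, if $X$ attains $\Phi(G)$, then $\mathbb E\langle G,Q\rangle\ge(\gamma(\rho)-\varepsilon)\Phi(G)$. Hence $\Gamma\ge\gamma(\rho)-\varepsilon$.*

*Proof.* With $\min_j\sigma_j=1$, we have $\tau\le c_i\le\rho$, $\sigma_j\le1/\tau$ and $n\le m\le n/\tau$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\tau$ and $\rho$, and $\delta$ is small in terms of these. Terms $o(1)$ tend to zero as $n\to\infty$ with $\delta$ fixed, uniformly in $X$, the profile and the reserved sets. Until the last paragraph, we condition on $\mathcal R$ and $\mathcal C$.

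*Feasibility.* By (3), $m'\ge n/2$. Put $s=\sum_{j\in\mathcal C}\sigma_j-c(\mathcal R)$. Then $(1-h)r-2\le s\le r/\tau$, so $s=\Theta(\delta n)$. Let $p_i=y_i^\top\Sigma'y_i=\gamma^2\|x_i'\|^2$, so that $\Delta_i=c_i-p_i$. Since $\ell_i=\|y_i\|^2\le p_i\le\gamma^2c_i$,
$$\kappa\ell_i\le\Delta_i\le\rho-\ell_i,\qquad \Delta_i\ge(1-\gamma^2)\tau .$$
The remaining row energies sum to $\operatorname{tr}\Sigma'+s$. Hence
$$\sum_i\Delta_i=s+\operatorname{tr}\big(\Sigma'(I-Y^\top Y)\big)\ge s+n'-\sum_i\ell_i .$$
For large $n$ we have $s\ge\sqrt{2m'+2}$, so Lemma 3 supplies the matrix in Step 3. By Lemma 1, $U^\top U=I$, and $1/(1-\|A\|_2)$ is bounded independently of $n$. Also
$$\rho K_{ii}=\Delta_i+O(\delta^2)=\Delta_i\big(1+O(\delta^2)\big).\tag{5}$$

*Row energies.* Consider a single draw of $\Omega$. The rows of $B$ satisfy $\|b_i\|^2=K_{ii}$, and for $i\notin\mathcal R$,
$$\|\hat x_i\|^2=p_i+2b_i^\top FC\Sigma'y_i+\|b_i^\top FC\Sigma'^{1/2}\|^2 .$$
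Let $\theta=(\mathbb E\|u^\top FC\Sigma'^{1/2}\|)^2$ for a fixed unit vector $u$. Apply Lemma 4, together with (F3) at deviation $n^{-1/4}$ and a union bound over the rows. With probability $1-o(1)$,
$$\|\hat x_i\|^2=p_i+\theta K_{ii}+o(1)\qquad\text{for all }i\notin\mathcal R .$$
These energies sum to $\operatorname{tr}\Sigma'$, because $U^\top U=I$. Therefore $\theta\operatorname{tr}K=\sum_i\Delta_i-s+o(n)$. Substituting this and (5), we find
$$c_i-\|\hat x_i\|^2=\frac{s\,\Delta_i}{\sum_k\Delta_k}+O(\delta^2)+o(1)=\Theta(\delta).\tag{6}$$
Every row thus falls slightly short of its target, and $\widehat X\in\mathcal K$. So a draw is accepted with probability $1-o(1)$, and the accepted draw satisfies (6) with probability $1-o(1)$.

*The mean.* Lemma 4 gives $\|\mathbb EU-Y\|_2=o(1)$ for a single draw. The same holds for the accepted draw, since $\|U\|_2=1$.

The residual $\Sigma-\widehat X^\top\widehat X$ has rank $r$, and $c(\mathcal R)\ge hr$, so Lemma 2 applies. Under (6) it gives $\alpha_i=1-O(\delta)$ for every $i\notin\mathcal R$. Both $Q$ and $\widehat X$ lie in $\mathcal K$, so the failure of (6) contributes only $o(1)$. Hence $\|\mathbb EQ-\mathbb E\widehat X\|_{\mathcal K}=O(\delta)+o(1)$. Since $\|\cdot\|_{\mathcal K}\le\tau^{-1/2}\|\cdot\|_2$, the conditional mean of $Q$ is within $O(\delta)+o(1)$ of $\gamma X'$ padded with zeros.

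Finally, average over the independent sets $\mathcal R$ and $\mathcal C$. The padded matrix $X'$ has mean $(1-r/n)\operatorname{Diag}\big(\Pr(i\notin\mathcal R)\big)X$, which is within $O(\delta)$ of $X$ by (3). Choosing first $\delta$ and then $n_0$ completes the proof. ∎

Since $\gamma(\rho)=1-\rho^2/8+O(\rho^3)$, Theorem 1 matches Proposition 2(b) to leading order.

**Corollary 1 (Sharp Price for the Uniform Profile).** *Fix a rational $\rho$ and let $n\to\infty$ with $m=n/\rho$. Every limit point of $1-\Gamma(m,n)$ equals $(1+O(\rho^{1/20}))\rho^2/8$ as $\rho\to0$. For all sufficiently large $n$,*
$$0.9897\le\Gamma(4n,n)\le0.9975 .$$

The numerical bounds come from Theorem 1 and Proposition 2(a) at $\rho=1/4$.

We close with the consequence for optimization. Let $G_t$ be a stochastic gradient of $f$ at $W_t$, and set $M_1=G_1$ and $M_t=\beta M_{t-1}+(1-\beta)G_t$ with $\beta\in[0,1)$. At each step, choose a profile from the gradients seen so far, and let $\mathcal K_t$ be its ball. Round a maximizer of $\langle M_t,X\rangle$ over $\mathcal K_t$ to $Q_t$, and set $W_{t+1}=W_t-\eta Q_t$.

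**Assumptions.** Fix a reference profile, with associated $\Sigma$, $\mathcal K$ and $\Phi$.

- **(A1)** We have $f\ge f^\star$ and $\Phi(\nabla f(W)-\nabla f(W'))\le L\|W-W'\|_{\mathcal K}$ for all $W,W'$.
- **(A2)** The noise $\xi_t=G_t-\nabla f(W_t)$ has conditional mean zero given the past, and $\operatorname{tr}\Sigma\cdot\mathbb E\|\xi_t\|_F^2\le\nu^2$.
- **(A3)** Every chosen profile satisfies the hypotheses of Theorem 1 with the same $\tau$, $\rho$ and $\varepsilon<\gamma$. Also $\mathcal K\subseteq\mathcal K_t\subseteq\chi\mathcal K$ for a constant $\chi\ge1$.

**Theorem 2 (Convergence Guarantee).** *Under (A1)–(A3),*
$$\frac1T\sum_{t=1}^T\mathbb E\,\Phi(\nabla f(W_t))\le\frac1{\gamma-\varepsilon}\left[\frac{f(W_1)-f^\star}{\eta T}+\frac{3L\eta\chi^2}{1-\beta}+2\chi\nu\Big(\sqrt{1-\beta}+\frac1{(1-\beta)T}\Big)\right].$$

*Proof.* The argument is the standard one for normalized momentum (Cutkosky & Mehta, 2020). Put $E_t=M_t-\nabla f(W_t)$. Smoothness, Theorem 1 and $\|Q_t\|_{\mathcal K}\le\chi$ give
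$$\mathbb Ef(W_{t+1})\le\mathbb Ef(W_t)-\eta(\gamma-\varepsilon)\mathbb E\Phi(\nabla f(W_t))+2\eta\chi\,\mathbb E\Phi(E_t)+L\eta^2\chi^2/2 .$$
Unrolling the momentum gives
$$E_t=\beta^{t-1}\xi_1+(1-\beta)\sum_{k=2}^t\beta^{t-k}\xi_k+\sum_{k=2}^t\beta^{t-k+1}\big(\nabla f(W_{k-1})-\nabla f(W_k)\big).$$
We have $\Phi\le\sqrt{\operatorname{tr}\Sigma}\,\|\cdot\|_F$, and the $\xi_k$ are martingale differences. Hence
$$\mathbb E\Phi(E_t)\le\nu\beta^{t-1}+\nu\sqrt{1-\beta}+\frac{L\eta\chi}{1-\beta}.$$
Summing over $t$ proves the claim. ∎

Taking $1-\beta=T^{-1/2}$ and $\eta=T^{-3/4}$ gives the rate $O(T^{-1/4})$. The same argument for the unrounded maximizer gives the bracket alone. In this bound, exact orthogonality with exact row and column norms therefore costs only the factor $1/(\gamma-\varepsilon)$. The exact limit of $\Gamma(m,n)$ at a fixed aspect ratio remains open, as does a rounding procedure with a cost comparable to Newton–Schulz iteration.
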